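# Exact Dominance Branching for Nonconvex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a quadratic function $f$ that is bounded below on an $n$-dimensional polyhedron

$$P=\{\mathbf x\in\mathbb R^m \mid A\mathbf x=\mathbf b,\ \mathbf x\ge 0\},$$

and branching on scaled dominance, $x_i\le\alpha x_j\ \vee\ x_i\ge\alpha x_j$. Any two variables may be compared, including slacks and the constant $x_0=1$. We prove that $P$ can be covered by $m^{2n}(2n)^{O(n)}$ regions defined by such inequalities, on each of which the SDP-RLT bound is at least the global minimum. The factors $\alpha$ depend on the data, but the bound on the number of regions does not. No tolerance or nondegeneracy assumption is needed. A binary tree with $(2m)^{O(n^2)}$ leaves also closes the gap. Products of polygons can require $(m/8n)^{n/4}$ regions. In general no finite cover suffices if branching is restricted to single variables, or if bounds are certified only by squares and by quadratics in two variables.

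**Keywords** Quadratic Programming · Spatial Branch and Bound · Dominance Branching · Semidefinite Relaxation · Finite Termination

## 1 Introduction

Spatial branch and bound usually splits the range of one variable and relaxes each product over the resulting box [18]. The bounds converge as the boxes shrink, but they need not reach the optimum, and the size of the tree depends on the tolerance and on the conditioning of the problem [10]. Hijazi [14] described the convex hull of a product $z=xy$ under the dominance constraint $x\le y$. On the unit square, its nonlinear part is the perspective inequality

$$x^2\le(1+x-y)\,z. \tag{1}$$

He proposed branching on $x\le y\vee x\ge y$ in order to use such inequalities and shrink the search tree. This raises the question of what comparisons between two variables can achieve that bounds on one variable cannot.

**Related Work.** Linderoth [16] branches on triangles and rectangles and uses the envelopes of $xy$ on them. Envelopes on more general polygons are studied in [17, 19, 12]. Combining a semidefinite constraint with products of linear constraints [23] gives the SDP-RLT relaxation [4], which is exact on simplices of dimension at most three [5].

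Finite spatial schemes are known under structural assumptions, such as a separable concave objective or an optimum at a vertex [22, 2]. For general quadratic programs, Burer and Vandenbussche [8] obtain a finite algorithm by giving up spatial branching: they add dual variables and branch on the KKT complementarity conditions. The finite semidefinite test of copositivity in [20] also uses optimality conditions. The partition methods of Bundfuss and Dür [7] and of Ahmadi, Dash, Hua and Stellato [1] are guaranteed to certify *strictly* copositive matrices.

If hyperplanes with arbitrarily many variables are allowed, finiteness is not difficult. One can split along the zero set of a partial derivative and eliminate a variable, in the manner of the recursive copositivity tests [3, 25]. Two-variable hyperplanes cannot follow such a zero set, and this is the difficulty we have to overcome.

We show that two variables are nevertheless enough. For every linearly constrained quadratic program with a finite optimum, scaled dominance branching closes the SDP-RLT gap exactly, with a number of nodes bounded in terms of $m$ and $n$ alone (Theorems 1 and 2). The problem is taken in standard form, and any two variables may be compared, whether or not their product occurs in $f$. We know of no earlier result of this kind for branching on a bounded number of variables. The result concerns the strength of purely primal, sparse branching. It does not improve the worst-case running time of quadratic programming.

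The proof is an elimination procedure that only compares two variables at a time. It borrows three ideas from numerical linear algebra and linear programming: maximum-volume bases [15], rook pivoting [11], and the grouping of variables by scale [24]. Section 2 gives the construction. Section 3 proves a lower bound on its size, and shows that neither variable branching nor term-by-term convexification can replace its ingredients.

## 2 The Exact Cover

### 2.1 Background on the SDP-RLT relaxation

A quadratic function is a polynomial of degree at most two. For a subset $S$ of an affine space, let $\mathcal K(S)$ be the set of finite sums

$$\sum_i p_i^2+\sum_j \ell_j\,\ell_j',$$

where all $p_i,\ell_j,\ell'_j$ are affine and $\ell_j,\ell_j'\ge0$ on $S$. This is a convex cone. It grows when $S$ shrinks, and it does not change when $S$ is replaced by its closure $\operatorname{cl}S$. Moreover,

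$$g\in\mathcal K(S'),\quad \pi\text{ affine},\quad \pi(S)\subseteq S'\quad\Longrightarrow\quad g\circ\pi\in\mathcal K(S). \tag{2}$$

Functions of $\mathbf x$ are always regarded as functions on the affine hull of $P$. For a nonempty polyhedron $D\subseteq P$, the *SDP-RLT bound* is

$$\operatorname{lb}(f,D)=\inf\{L(f)\mid L\text{ linear},\ L(1)=1,\ L\ge0\text{ on }\mathcal K(D)\}.$$

By Farkas' lemma, $\mathcal K(D)$ is generated by squares and by pairwise products of the inequalities defining $D$, including $1\ge0$. Hence this is the usual semidefinite program.

If $f-v\in\mathcal K(D)$, then $\operatorname{lb}(f,D)\ge v$. The converse holds when $\dim D=\dim P$. Indeed, averaging over a ball inside $D$ gives a strictly feasible $L$, so conic duality applies and the dual value is attained.

This relaxation contains the perspective envelope. With $u=1+x-y$, we have for every real $\tau$

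$$xy-2\tau x+\tau^2u=(x-\tau u)^2+(1-\tau)^2x(y-x)+\tau^2(1-y)(y-x).$$

On $0\le x\le y\le1$, applying $L$ and taking the discriminant in $\tau$ gives (1).

We will obtain products from the following identity, valid for every quadratic $g$:

$$g(\mathbf z)-g(\mathbf z')=\Big\langle\nabla g\Big(\frac{\mathbf z+\mathbf z'}2\Big),\ \mathbf z-\mathbf z'\Big\rangle. \tag{3}$$

### 2.2 Notations

Let $P=\{\mathbf x\in\mathbb R^m\mid A\mathbf x=\mathbf b,\ \mathbf x\ge0\}$ have dimension $n\ge1$, and put $x_0=1$. After deleting the variables that vanish on $P$, we may assume that $P$ has a point whose coordinates are all positive. Such points are dense in $P$. We write $f^*=\inf_P f$.

A *dominance inequality* has the form $x_i\le\alpha x_j$, with $\alpha>0$ and distinct $i,j\in\{0,\dots,m\}$. A *cell* is a nonempty subset of $P$ cut out by finitely many dominance inequalities. An *exact cover* is a finite family of cells $D$ whose union is $P$ and which all satisfy $\operatorname{lb}(f,D)\ge f^*$.

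The proof works with positive points. A *block* is a nonempty subset of

$$\{\mathbf t=(t_0,\dots,t_k)\mid t_0=1,\ t_1,\dots,t_k>0\}$$

cut out by finitely many inequalities $t_a\le\alpha t_b$. After taking logarithms, these are difference constraints. By Fourier–Motzkin elimination, deleting a coordinate other than $t_0$ therefore maps a block onto a block. For $\delta\ge0$, the *enlargement* of a block $C$ is

$$C^\delta=\{(1,\ t_1\exp u_1,\dots,t_k\exp u_k)\mid \mathbf t\in C,\ |u_a|\le\delta\}.$$

We set $u_0=0$ when needed. The following constants depend only on $n$:

$$\gamma=\frac1{4n(n+1)},\quad \kappa=\frac{\gamma}{20n^2},\quad \sigma=\frac\kappa8,\quad r=\frac\sigma4,\quad \eta=\frac{\sigma}{8n},\quad \theta=\frac r{4n},$$

$$W=\Big\lceil\frac{\log(1/\eta)}{\log(1+\theta)}\Big\rceil,\qquad \Lambda=(n+1)^2+2(n+1)^3W=(2n)^{O(1)}.$$

Enlarging by $\gamma$ changes any ratio $t_a/t_b$ by a factor less than $2$.

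### 2.3 Removing the equations

A *chart* is a set $B\subseteq\{1,\dots,m\}$ of $n$ indices such that $(x_j)_{j\in B}$ are affine coordinates on the affine hull of $P$. A block in the coordinates $x_0,(x_j)_{j\in B}$ can thus be viewed as a subset of this affine hull.

**Lemma 1** *The positive points of $P$ are covered by $m^{2n}(2n)^{O(n)}$ blocks $C$, each in some chart, such that $C^\gamma\subseteq P$.*

*Proof* For a chart $B$ and $i\in\{1,\dots,m\}\setminus B$, write $x_i=\sum_{j\in B\cup\{0\}}\mu_{ij}x_j$. Let $M=2n(n+1)$, and consider all hyperplanes

$$|\mu_{ij}|\,x_j=\frac sM\,|\mu_{il}|\,x_l,\qquad s=1,\dots,M,$$

with $j\ne l$ and $\mu_{ij}\mu_{il}\neq0$. There are at most $H=2mn^2(n+1)^2$ of them. They divide the affine hull into at most $(1+H)^n$ closed full-dimensional regions. Over all charts, this gives $m^{2n}(2n)^{O(n)}$ regions. It suffices to show that each positive $\bar{\mathbf x}\in P$ lies in a region whose positive part $C$, taken in the chart coordinates, satisfies $C^\gamma\subseteq P$.

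Let $\Delta_B$ be the absolute determinant of the linear parts of $(x_j)_{j\in B}$, in a fixed basis of the direction space of $P$. Choose $B$ maximizing $\Delta_B/\prod_{j\in B}\bar x_j$. Exchanging $j\in B$ for $i\notin B$ multiplies this quantity by $|\mu_{ij}|\bar x_j/\bar x_i$. Hence $|\mu_{ij}|\bar x_j\le\bar x_i$ for $j\in B$, and consequently $|\mu_{i0}|\le(n+1)\bar x_i$.

Take a region of this chart containing $\bar{\mathbf x}$, and fix $i\notin B$. One index $l$ maximizes $|\mu_{il}|x_l$ throughout $C$. Each of the other $n$ quotients $|\mu_{ij}|x_j/(|\mu_{il}|x_l)$ stays in an interval of length $1/M$. So $x_i/(|\mu_{il}|x_l)$ varies by at most $n/M$ on $C$. Its value at $\bar{\mathbf x}$ is at least $1/(n+1)$, which gives

$$x_i\ge\frac{|\mu_{il}|\,x_l}{2(n+1)}\quad\text{on }C.$$

Multiplying the chart coordinates by factors $\exp u_j$ with $|u_j|\le\gamma$ changes $x_i$ by at most $2n\gamma|\mu_{il}|x_l$. This equals the right-hand side above, so $x_i\ge0$ on $C^\gamma$. □

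### 2.4 Eliminating the variables

Comparisons between two variables can identify the largest term of a partial derivative. If that term outweighs the others, the sign of the derivative is known and a variable can be eliminated. Otherwise, the ratio of two variables lies in a bounded window. We cut the window into narrow pieces and, on each piece, rewrite one variable as a small deviation from a multiple of the other.

To keep track of this, define a *frame* to consist of *leaders* $\mathbf t=(t_0,\dots,t_k)$ with $t_0=1$, and *deviations* $\mathbf h=(h_0,\dots,h_k)$. Each $h_a$ lies in a Euclidean space $E_a$, possibly of dimension zero. With $d=\sum_a\dim E_a$, the *weight* of the frame is $2k+d$. For a set $S$ of positive leader vectors, let

$$|\mathbf h|_{\mathbf t}=\Big(\sum_a\frac{\|h_a\|^2}{t_a^2}\Big)^{1/2},\qquad T(S,\delta)=\{(\mathbf t,\mathbf h)\mid \mathbf t\in S,\ |\mathbf h|_{\mathbf t}\le\delta\}.$$

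We call $|\mathbf h|_{\mathbf t}$ the *size* of the point. For $0\le p\le2n$, put

$$r_p=2\theta(2n-p)\le r,\qquad R_p=2\kappa p\le4n\kappa,\qquad \gamma_p=10n\kappa p\le\gamma.$$

Certificates will be valid on the inner set $T(C,r_p)$. The points used to build them may range over the closure of the outer set $T(C^{\gamma_p},R_p)$.

In Lemmas 2–4, fix $1\le p\le2n$, a frame of weight at most $p$, a block $C$, and a quadratic $g(\mathbf t,\mathbf h)$ that is bounded below on $T(C^{\gamma_p},R_p)$.

A block $C'\subseteq C$ is *reducible* if there are a frame of weight at most $p-1$, an affine map $\pi$ to that frame, and an affine map $\iota$ back, with the following properties. On the leaders, $\pi$ is the identity or deletes one coordinate other than $t_0$. Writing $\hat C$ for the image of $C'$,

- **(R1)** $\pi\big(T(C',r_p)\big)\subseteq T(\hat C,r_{p-1})$;
- **(R2)** $\iota\big(T(\hat C^{\gamma_{p-1}},R_{p-1})\big)\subseteq\operatorname{cl}T(C^{\gamma_p},R_p)$;
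- **(R3)** $g-g\circ\iota\circ\pi\in\mathcal K\big(T(C',r_p)\big)$.

We write $\operatorname{mid}$ for the midpoint of a point and its image under $\iota\circ\pi$. It depends affinely on the point. Empty sets arising in the subdivisions below are discarded.

A *window* is a set $\{\mathbf t\in C\mid\eta\lambda\le t_c/t_b\le\lambda\}$ with $b\ne c$ and $\lambda>0$.

**Lemma 2** *Every window is covered by at most $W$ reducible blocks.*

*Proof* The window is covered by $W$ sets of the form

$$C'=\{\mathbf t\in C\mid\rho\,t_b\le t_c\le(1+\theta)\rho\,t_b\}.$$

Exchanging $b$ and $c$ and changing $\rho$ if necessary, we may assume $c\ne0$. Let $\pi$ delete $t_c$ and $h_c$, and replace $h_b$ by

$$\big(h_b,\ h_c/\rho,\ t_c/\rho-t_b\big)\in E_b\oplus E_c\oplus\mathbb R.$$

The weight drops by one. The map $\pi$ is invertible, and (R3) holds with $\iota=\pi^{-1}$.

On $C'$ we have $\|h_c/\rho\|/t_b\le(1+\theta)\|h_c\|/t_c$ and $0\le t_c/\rho-t_b\le\theta t_b$. The new size is thus at most $(1+\theta)r_p+\theta\le r_{p-1}$, which is (R1).

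For (R2), write $R=R_{p-1}$, and let $(\mathbf t,\mathbf h)$ be the image under $\iota$ of a point of $T(\hat C^{\gamma_{p-1}},R)$. There is $\bar{\mathbf t}\in C'$ with $t_a=\bar t_a\exp u_a$ and $|u_a|\le\gamma_{p-1}$ for all $a\ne c$. Also $t_c=\rho t_b(1+v)$ with $|v|\le R<1/2$. Therefore

$$|\log(t_c/\bar t_c)|\le\gamma_{p-1}+2R+\theta\le\gamma_p,\qquad |\mathbf h|_{\mathbf t}\le\frac R{1-R}\le R+2R^2\le R_p.$$

The last inequality uses $R^2\le16n^2\kappa^2\le\kappa$. □

When there are no deviations, we eliminate a leader.

**Lemma 3** *If $d=0$ and $k\ge1$, then $C$ is a union of at most $\Lambda$ reducible blocks.*

*Proof* Write $\partial g/\partial t_k=\sum_cG_ct_c$. For each $b$ with $G_b\ne0$, let

$$C_b=\{\mathbf t\in C\mid |G_c|t_c\le\eta|G_b|t_b\ \text{ for all }c\ne b\}.$$

Suppose some $G_b$ is nonzero. By considering its largest term $|G_b|t_b$, we see that each point of $C$ lies in some $C_b$ or in one of at most $n(n+1)$ windows. Lemma 2 handles the windows. On $C_b$, the derivative has the sign of $G_b$ and absolute value at least $|G_b|t_b/2$.

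Let $C_*$ be one of the blocks $C_b$, or $C$ itself if all $G_c$ vanish.

Suppose first that $\partial g/\partial t_k\ge0$ on $C_*$. Among the inequalities $t_k\ge\beta_ct_c$ defining $C_*$, keep the strongest one for each $c\ne k$. If there is none, use $t_k\ge0\cdot t_0$. Split $C_*$ into at most $n$ blocks $C'$ according to which $\beta_ct_c$ is largest.

On such a block, let $\pi$ delete $t_k$ and let $\iota$ insert $t_k=\beta_ct_c$. For $\mathbf t\in C'$, the point $\iota\pi\mathbf t$ is the lower end of the fiber of $C_*$ through $\mathbf t$, so it lies in $\operatorname{cl}C_*$. By (3),

$$g-g\circ\iota\circ\pi=(t_k-\beta_ct_c)\cdot\frac{\partial g}{\partial t_k}(\operatorname{mid}).$$

Both factors are nonnegative on $C'$, which proves (R3). Property (R1) is immediate. Multiplying the remaining leaders by $\exp u_a$ multiplies the inserted coordinate by $\exp u_c$, which gives (R2).

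Suppose now that $C_*=C_b$ with $G_b<0$. The description of $C_b$ must contain an upper bound $t_k\le\beta_ct_c$. Otherwise $t_k$ could increase indefinitely in $C_b$, with the derivative bounded above by a negative constant, and $g$ would be unbounded below. The preceding argument now applies with the smallest upper bound, and both factors change sign.

In total we have used at most $n(n+1)(1+W)\le\Lambda$ blocks. □

The next lemma is the main step. It eliminates a deviation even when the sign of the corresponding derivative is unknown.

**Lemma 4** *If $d\ge1$, then $C$ is a union of at most $\Lambda$ reducible blocks.*

*Proof* Write

$$g=g_0(\mathbf t)+2\sum_{a,b}t_b\langle q_{ab},h_a\rangle+\sum_{a,b}\langle h_a,Q_{ab}h_b\rangle,\qquad Q_{ba}=Q_{ab}^{\top}.$$

Using Euclidean and operator norms, let

$$w_{ab}=w_{ba}=\max\{\|Q_{ab}\|,\|q_{ab}\|,\|q_{ba}\|\}.$$

If all $w_{ab}$ vanish, $g$ does not depend on $\mathbf h$. Then $C$ is reducible, with $\pi$ deleting $\mathbf h$ and $\iota$ inserting $\mathbf h=0$.

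Otherwise, for each pair with $w_{ab}>0$, where $a=b$ is allowed, let

$$C_{ab}=\{\mathbf t\in C\mid w_{ac}t_c\le\eta w_{ab}t_b\ \ (c\ne b),\quad w_{bc}t_c\le\eta w_{ab}t_a\ \ (c\ne a)\}.$$

Given $\mathbf t\in C$, choose $(a,b)$ maximizing $w_{ab}t_at_b$. The inequalities defining $C_{ab}$ then hold with $1$ in place of $\eta$. Hence $C$ is covered by the blocks $C_{ab}$ and at most $2(n+1)^3$ windows. By Lemma 2, it remains to show that each $C_{ab}$ is reducible.

Fix $(a,b)$ and write $w=w_{ab}$. For a unit vector $e\in E_a$, the derivative in direction $e$ satisfies

$$\tfrac12\partial_eg=\langle e,q_{ab}\rangle t_b+\langle e,Q_{ab}h_b\rangle+\xi,\qquad \xi=\sum_{c\ne b}\big(\langle e,q_{ac}\rangle t_c+\langle e,Q_{ac}h_c\rangle\big). \tag{4}$$

On $T(C_{ab}^{\gamma},1)$ we have $\|h_c\|\le t_c$, and $w_{ac}t_c\le2\eta wt_b$ for $c\ne b$. Thus

$$|\xi|\le4n\eta\,wt_b=\tfrac12\sigma wt_b. \tag{5}$$

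The same holds with $a$ and $b$ exchanged.

In each of the three cases below, $\pi$ keeps the leaders and deletes one or two orthogonal coordinates of $\mathbf h$. This lowers the weight and gives (R1). The map $\iota$ inserts affine values for the deleted coordinates. These will increase the size by at most $2\kappa$ on $T(C_{ab}^{\gamma_{p-1}},R_{p-1})$, which gives (R2).

*Case 1: $\|q_{ab}\|\ge\sigma w$ or $\|q_{ba}\|\ge\sigma w$.* By symmetry, assume the former. Let $e=q_{ab}/\|q_{ab}\|$. Delete the coordinate $s=\langle e,h_a\rangle$ and insert the value $-rt_a$. By (3),

$$g-g\circ\iota\circ\pi=(s+rt_a)\cdot\partial_eg(\operatorname{mid}).$$

On $T(C_{ab},r_p)$ the first factor is nonnegative, and the midpoint has size at most $2r=\sigma/2$. By (4) and (5),

$$\tfrac12\partial_eg(\operatorname{mid})\ge wt_b\big(\sigma-\tfrac\sigma2-\tfrac\sigma2\big)=0.$$

This proves (R3).

In the remaining cases $\|q_{ab}\|,\|q_{ba}\|<\sigma w$, so $\|Q_{ab}\|=w$.

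*Case 2: $a=b$ and $Q_{aa}e=we$ for some unit vector $e$.* With $s=\langle e,h_a\rangle$, equation (4) reads

$$\tfrac12\partial_eg=w(s-s^*),\qquad s^*=-\big(\langle e,q_{aa}\rangle t_a+\xi\big)/w.$$

The affine function $s^*$ does not involve $s$. By (5), $|s^*|\le\frac32\sigma t_a\le2\kappa t_a$ on $T(C_{aa}^\gamma,1)$. Delete $s$ and insert $s^*$. Then

$$g-g\circ\iota\circ\pi=w(s-s^*)^2,$$

which proves (R3).

*Case 3: neither of the above.* There are unit vectors $e\in E_a$ and $e'\in E_b$ with

$$Q_{ab}e'=-we,\qquad Q_{ba}e=-we'.$$

For $a\ne b$, take a leading singular pair and change one sign. For $a=b$, the symmetric operator $Q_{aa}$ must have the eigenvalue $-w$, and we take $e'=e$.

Delete $s=\langle e,h_a\rangle$ and $s'=\langle e',h_b\rangle$, and insert $\kappa t_a$ and $\kappa t_b$. By (3),

$$g-g\circ\iota\circ\pi=(\kappa t_a-s)\big(-\partial_eg(\operatorname{mid})\big)+(\kappa t_b-s')\big(-\partial_{e'}g(\operatorname{mid})\big).$$

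When $a=b$ there is only one deleted coordinate, and the second product is omitted.

On $T(C_{ab},r_p)$, the factors $\kappa t_a-s$ and $\kappa t_b-s'$ are nonnegative. The midpoint has size at most $r+2\kappa\le1$, and its $e'$-coordinate is at least $(\kappa-r)t_b/2$. Since $\langle e,Q_{ab}h_b\rangle=-w\langle e',h_b\rangle$, equations (4) and (5) give

$$-\tfrac12\partial_eg(\operatorname{mid})\ge wt_b\Big(\frac{\kappa-r}2-\sigma-\frac\sigma2\Big)\ge0.$$

By symmetry, $-\partial_{e'}g(\operatorname{mid})\ge0$. This proves (R3). □

**Lemma 5** *Let $0\le p\le2n$. Consider a frame of weight at most $p$, a block $C$, and a quadratic $g$ bounded below on $T(C^{\gamma_p},R_p)$. Then $C$ is a union of at most $\Lambda^p$ blocks $D$, each with a point $\mathbf y\in\operatorname{cl}T(C^{\gamma_p},R_p)$ such that*

$$g-g(\mathbf y)\in\mathcal K\big(T(D,r_p)\big).$$

*Proof* We use induction on $p$. A frame of weight zero has a single point, and the claim is trivial. Otherwise, Lemmas 3 and 4 write $C$ as a union of at most $\Lambda$ reducible blocks.

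Fix one of them, $C'$, with its maps $\pi$ and $\iota$. By (R2) and continuity, $\hat g=g\circ\iota$ is bounded below on $T(\hat C^{\gamma_{p-1}},R_{p-1})$. The induction hypothesis writes $\hat C$ as a union of at most $\Lambda^{p-1}$ blocks $\hat D$, with points $\hat{\mathbf y}$.

The sets $D=\{\mathbf t\in C'\mid\pi\mathbf t\in\hat D\}$ are blocks whose union is $C'$. The point $\mathbf y=\iota(\hat{\mathbf y})$ lies in the required closure by (R2), and

$$g-g(\mathbf y)=(g-\hat g\circ\pi)+\big(\hat g-\hat g(\hat{\mathbf y})\big)\circ\pi.$$

The first summand belongs to $\mathcal K(T(D,r_p))$ by (R3). The second belongs to it by (R1) and (2). □

### 2.5 The main result

**Theorem 1** *Let $P\subseteq\mathbb R^m$ be a polyhedron of dimension $n\ge1$ in standard form, and let $f$ be a quadratic function bounded below on $P$. Then $P$ is a union of at most*

$$m^{2n}(2n)^{O(n)}$$

*cells $D$, where the implied constant is absolute. Each cell is defined by at most $n(n+1)$ dominance inequalities and comes with a point $\mathbf y_D\in P$ such that*

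$$f-f(\mathbf y_D)\in\mathcal K(D).$$

*In particular, the cover is exact, and the best of the points $\mathbf y_D$ is a global minimizer.*

*Proof* For each block $C$ of Lemma 1, apply Lemma 5 in its chart, with $k=n$, $d=0$, $p=2n$ and $g=f$. The outer set is $C^\gamma\subseteq P$, so the hypothesis holds and all the resulting points lie in $P$. The number of blocks is multiplied by at most $\Lambda^{2n}=(2n)^{O(n)}$.

Each resulting block is nonempty, so its closure is obtained by allowing the chart coordinates to be zero. This closure lies in $P$, and hence it is the cell defined by the same dominance inequalities. One inequality per ordered pair of indices in $B\cup\{0\}$ suffices. Taking closures preserves the certificates. The finitely many closures cover $P$, because positive points are dense.

Finally, $\operatorname{lb}(f,D)\ge f(\mathbf y_D)\ge f^*$ for every cell. Since $f\ge f(\mathbf y_D)$ on $D$, the smallest value $f(\mathbf y_D)$ equals $f^*$. □

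*Remark 1* The construction does not use $f^*$ or any optimal solution. For $P=\mathbb R^n_+$, it certifies every copositive matrix with $(2n)^{O(n)}$ cells, including the matrices on the boundary of the copositive cone.

The cover can be refined into an ordinary binary branching tree.

**Theorem 2** *Under the assumptions of Theorem 1, there is a binary tree with root $P$, branching only on disjunctions $x_i\le\alpha x_j\vee x_i\ge\alpha x_j$, in which every leaf has SDP-RLT bound at least $f^*$. It has $(2m)^{O(n^2)}$ leaves and depth $O(m^2n\log 2m)$.*

*Proof* Since $n\le m$, the cells of Theorem 1 involve $H=(2m)^{O(n)}$ hyperplanes. Branch at a node as long as one of them meets its interior, relative to the affine hull of $P$.

Distinct leaves lie in distinct regions of the arrangement, so there are at most $(1+H)^n$ leaves. An interior point of a leaf belongs to some cell $D$. No hyperplane of $D$ meets the interior of the leaf, so the whole leaf lies in $D$. Its bound is therefore at least $f^*$.

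For the depth, treat the pairs $\{i,j\}$ one after another. The hyperplanes of a pair are ordered by the value of $x_i/x_j$. Branch on a median one among those meeting the interior of the node. Each of the $O(m^2)$ pairs then takes at most $\lceil\log_2(H+1)\rceil$ levels. □

## 3 Lower Bounds

### 3.1 Variable branching

Consider the Horn form [13], with indices modulo five,

$$f_H(\mathbf x)=\Big(\sum_{i=1}^5x_i\Big)^2-4\sum_{i=1}^5x_ix_{i+1}.$$

It satisfies the classical identities

$$\begin{aligned}f_H&=(x_1-x_2+x_3-x_4+x_5)^2+4x_2x_5+4x_1(x_4-x_5)\\&=(x_1-x_2+x_3+x_4-x_5)^2+4x_2x_4+4x_3(x_5-x_4).\end{aligned}$$

Its minimum on $[0,1]^5$ is thus zero, and the single disjunction $x_4\le x_5\vee x_4\ge x_5$ closes the gap. Branching on single variables, or on their slacks, only produces boxes.

**Proposition 1** *No finite cover of $[0,1]^5$ by boxes is exact for $f_H$. If all its SDP-RLT bounds are at least $-\varepsilon$, with $\varepsilon>0$, then it has at least $\frac12\log_{101}\frac1{200\varepsilon}$ boxes.*

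*Proof* Parametrize the cube $[\rho/101,\rho]^5$ by $x_i=u(z_i+\frac1{100})$, where $u=100\rho/101$ and $\mathbf z\in[0,1]^5$. Let $Y$ be the identity plus $\frac35$ times the adjacency matrix of the five-cycle. The least eigenvalue of that adjacency matrix is $-(1+\sqrt5)/2>-5/3$, so $Y\succeq0$.

With $\tau=1/40$, define

$$L(1)=1,\qquad L(z_i)=\tau,\qquad L(z_iz_j)=\tau^2+\tfrac12\tau Y_{ij}.$$

This functional is nonnegative on squares and on all products $z_iz_j$, $z_i(1-z_j)$ and $(1-z_i)(1-z_j)$. The matrix of $f_H$ has inner product $-1$ with $Y$, and $f_H(\mathbf 1)=5$. Hence

$$L(f_H)=u^2\Big(5\big(\tau+\tfrac1{100}\big)^2-\tfrac\tau2\Big)<-\frac{\rho^2}{200}.$$

Let $\rho_j=101^{-j}$ for $j\ge0$. A box containing $\rho_j\mathbf 1$ and $\rho_l\mathbf 1$, with $j<l$, contains the above cube for $\rho=\rho_j$. Its bound is therefore below $-\rho_j^2/200$. It follows that no box contains two of the points $\rho_j\mathbf 1$ with $\rho_j^2\ge200\varepsilon$. Counting them proves the second claim, and $\varepsilon=0$ gives the first. □

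### 3.2 Term-by-term envelopes

Envelopes such as (1) supply inequalities $\psi(x_i,x_j)\ge0$, where $\psi$ is a quadratic in two variables. Call a *pairwise certificate* on $D$ an expression of $f-f^*$ as a sum of squares of affine functions and of such quadratics, each nonnegative on $D$. Theorem 1 also uses products of inequalities belonging to different pairs. These cannot be dispensed with.

Let $K=\{\mathbf u\in\mathbb R^3\mid |u_1|,|u_2|\le u_0\}$ and $P=K\times K$, with points $(\mathbf u,\mathbf v)$. The standard-form variables are the four slacks $x_i$, equal to $u_0\pm u_1$ and $u_0\pm u_2$, and the four corresponding slacks $x'_j$ of $\mathbf v$. We use the bilinear form of Clauser, Horne, Shimony and Holt [9],

$$f=2u_0v_0-u_1(v_1+v_2)-u_2(v_1-v_2).$$

Since $|v_1+v_2|+|v_1-v_2|\le2v_0$ on $K$, we have $f^*=0$.

**Proposition 2** *Every finite cover of this $P$ by cells contains a cell on which $f$ has no pairwise certificate.*

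*Proof* Choose a nonempty open cone $U\subset K$ on which all ratios of slacks are bounded. Choose it also to avoid every hyperplane of the cover that compares two slacks of the same factor. For small $\delta>0$, each inequality of the cover is either true throughout, or false throughout, the set

$$S=\{(\mathbf u,\mathbf v)\in U\times U\mid u_0<\delta,\ v_0<\delta u_0\}.$$

So one cell contains $\operatorname{cl}S$. Suppose it has a pairwise certificate.

The function $f$ vanishes at $(\mathbf u,0)$, and these points lie in $\operatorname{cl}S$ for an open set of $\mathbf u$. Every term of the certificate therefore vanishes identically on $\mathbf v=0$. Now compare the parts of degree one in $\mathbf v$.

- Squares, and terms depending only on $\mathbf u$, contribute nothing.
- A term depending only on $\mathbf v$ contributes a linear form that is nonnegative on $U$.
- A term in $(x_i,x'_j)$ contributes $x_j'(ax_i+b)$, where $ax_i+b\ge0$ for all small $x_i>0$. In particular $b\ge0$.

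Setting $\mathbf u=0$ shows that all these linear forms and all the constants $b$ vanish. Then every $a$ is nonnegative, and $f$ is a nonnegative combination of the products $x_ix_j'$.

Following [21], consider the linear functional on bilinear forms that sends $u_0v_0$, $u_1v_1$, $u_1v_2$ and $u_2v_1$ to $1$, sends $u_2v_2$ to $-1$, and sends the other monomials to $0$. Its value on each $x_ix_j'$ is $0$ or $2$. Its value on $f$ is $-2$, a contradiction. □

*Remark 2* The squares are needed as well. For $f=(x_1+x_2-x_3)^2$ on $\mathbb R^3_+$, any finite cover has a cell with a zero of $f$ in its interior, because the zero set lies in no dominance hyperplane. A product of nonnegative affine functions that vanishes at an interior point is identically zero.

### 3.3 The number of cells

**Theorem 3** *Let $P$ be the product of $k$ regular $N$-gons inscribed in the unit circle, written in standard form through its $m=kN$ facet slacks, so that $n=2k$. Let $f=\sum_{b=1}^k(1-\|\mathbf z_b\|^2)$, where $\mathbf z_b$ is the point in the $b$-th polygon. Then every exact cover has at least $(m/8n)^{n/4}$ cells.*

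*Proof* The minimum is zero and is attained at all $N^k$ vertices. The full-dimensional cells of an exact cover still cover $P$. Fix one such cell $D$.

By Section 2.1, $f$ is a sum of squares and of positive multiples of products $\ell\ell'$. Each factor is the constant $1$, a slack, or the slack of a dominance inequality, so it depends on at most two polygons. Every term vanishes at every vertex of $P$ lying in $D$.

The Hessian of $f$ with respect to $\mathbf z_b$ is negative definite. So for each $b$, some product $\ell_b\ell_b'$ has both factors depending on $\mathbf z_b$. Each vertex in $D$ satisfies $\ell_b=0$ or $\ell'_b=0$, for every $b$.

Fix one of these $2^k$ systems of equations. Form a graph on the polygons by joining $b$ to the other polygon in its equation, if there is one. A line contains at most two vertices of a polygon. An isolated node therefore admits at most two choices of vertex. A component with $s\ge2$ nodes admits at most $N2^{s-1}\le(2\sqrt N)^s$ choices, as one sees by following a spanning tree.

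Each system thus has at most $(2\sqrt N)^k$ solutions among the vertices, and $D$ contains at most $(4\sqrt N)^k$ vertices. The number of cells is at least $(N/16)^{k/2}=(m/8n)^{n/4}$. □

On these instances with $m\ge64n^2$, the lower bound is at least $m^{n/8}$, while Theorem 1 gives $m^{O(n)}$. The two bounds then agree up to a constant factor in the exponent.

*Remark 3* The cover has to depend on $f$. Suppose one finite polyhedral cover of $\mathbb R^5_+$ were exact for all copositive forms. The copositive cone of order five would then consist of the forms lying in $\mathcal K(D)$ for each full-dimensional member $D$. It would thus be a projection of a spectrahedron, and Bodirsky, Kummer and Thom [6] proved that it is not.

## 4 Conclusion

With a scale factor, and with the SDP-RLT relaxation at the nodes, the dominance branching proposed in [14] solves every linearly constrained quadratic program with a finite optimum exactly. The number of nodes is bounded independently of the coefficients. Two variables per disjunction suffice for this, and one does not.

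Our constants are not intended for computation, and nonconvex constraints are not covered. It remains open whether binary trees can attain the bound $(2m)^{O(n)}$ of the cover, and whether it is enough to compare only variables that share a term of $f$ or a constraint.

## References

1. Ahmadi, A.A., Dash, S., Hua, Y., Stellato, B.: Disjunctive sum of squares. arXiv:2605.28674 (2026)
2. Al-Khayyal, F.A., Sherali, H.D.: On finitely terminating branch-and-bound algorithms for some global optimization problems. *SIAM Journal on Optimization* **10**, 1049–1057 (2000)
3. Andersson, L.E., Chang, G., Elfving, T.: Criteria for copositive matrices using simplices and barycentric coordinates. *Linear Algebra and its Applications* **220**, 9–30 (1995)
4. Anstreicher, K.M.: Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming. *Journal of Global Optimization* **43**, 471–484 (2009)
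5. Anstreicher, K.M., Burer, S.: Computable representations for convex hulls of low-dimensional quadratic forms. *Mathematical Programming* **124**, 33–43 (2010)
6. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312 (2022)
7. Bundfuss, S., Dür, M.: Algorithmic copositivity detection by simplicial partition. *Linear Algebra and its Applications* **428**, 1511–1523 (2008)
8. Burer, S., Vandenbussche, D.: A finite branch-and-bound algorithm for nonconvex quadratic programming via semidefinite relaxations. *Mathematical Programming* **113**, 259–282 (2008)
9. Clauser, J.F., Horne, M.A., Shimony, A., Holt, R.A.: Proposed experiment to test local hidden-variable theories. *Physical Review Letters* **23**, 880–884 (1969)
10. Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. *Journal of Global Optimization* **5**, 253–265 (1994)
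11. Foster, L.V.: The growth factor and efficiency of Gaussian elimination with rook pivoting. *Journal of Computational and Applied Mathematics* **86**, 177–194 (1997)
12. Göß, A., Krause, J., Kuchlbauer, M., Kuen, T.: On convex envelopes of bilinear terms over polygonal domains. arXiv:2610.39826 (2026)
13. Hall, M., Newman, M.: Copositive and completely positive quadratic forms. *Proceedings of the Cambridge Philosophical Society* **59**, 329–339 (1963)
14. Hijazi, H.: Perspective envelopes for bilinear functions. Manuscript, NICTA and The Australian National University
15. Knuth, D.E.: Semi-optimal bases for linear dependencies. *Linear and Multilinear Algebra* **17**, 1–4 (1985)
16. Linderoth, J.: A simplicial branch-and-bound algorithm for solving quadratically constrained quadratic programs. *Mathematical Programming* **103**, 251–282 (2005)
17. Locatelli, M., Schoen, F.: On convex envelopes for bivariate functions over polytopes. *Mathematical Programming* **144**, 65–91 (2014)
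18. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming* **10**, 147–175 (1976)
19. Müller, B., Serrano, F., Gleixner, A.: Using two-dimensional projections for stronger separation and propagation of bilinear terms. *SIAM Journal on Optimization* **30**, 1339–1365 (2020)
20. Nie, J., Yang, Z., Zhang, X.: A complete semidefinite algorithm for detecting copositive matrices and tensors. arXiv:1711.03704 (2017)
21. Popescu, S., Rohrlich, D.: Quantum nonlocality as an axiom. *Foundations of Physics* **24**, 379–385 (1994)
22. Shectman, J.P., Sahinidis, N.V.: A finite algorithm for global minimization of separable concave programs. *Journal of Global Optimization* **12**, 1–36 (1998)
23. Sherali, H.D., Tuncbilek, C.H.: A reformulation-convexification approach for solving nonconvex quadratic programming problems. *Journal of Global Optimization* **7**, 1–31 (1995)
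24. Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming* **74**, 79–120 (1996)
25. Xu, J., Yao, Y.: An algorithm for determining copositive matrices. arXiv:1011.2039 (2010)
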